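# When a Correct Dependency Structure Hurts: Exact Worst-Case Rates under the χ² Testing Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependency structure among modalities is expected to save samples whenever it is correct. We ask whether this holds uniformly over the distributions that obey the structure, under the χ² testing loss. It holds exactly for decomposable structures. For every other hierarchical structure, every estimator that obeys the structure is worse than the raw histogram by a power of the sample size $n$. For all structures, we determine the exact worst-case order of maximum likelihood and of the best estimator that obeys the structure. For three binary variables with pairwise interactions, these orders are $n^{-2/3}$ and $n^{-6/7}$, while the histogram has loss $7/n$. For larger structures, the worst-case loss of maximum likelihood can grow with $n$, and it is infinite unless the marginal polytope is 2-level.

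## 1 Introduction

The paper *A Mathematical Framework for Characterizing Dependency Structures in Multimodal*, cited below as [MF], mixes the empirical distribution with a fitted conditional independence model $X_1-Y-X_2$. It chooses the mixing coefficient to minimize an expected χ² divergence. When the structure is correct, it recommends putting nearly all the weight on the fitted model. Other structures are left for future work.

Before extending the framework, one should ask whether a correct structure is always safe to use. For a fixed distribution and $n\to\infty$, classical theory says that it is: the loss is asymptotic to the number of parameters divided by $n$. However, the framework is meant for finite samples, in which some cells are rare.

Consider three binary variables with pairwise interactions only, which adds one direct interaction to $X_1-Y-X_2$. The structure says that the four even-parity cells and the four odd-parity cells have equal products of probabilities. Let the expected counts be about $n^{1/7}$ in each even cell and $n$ in one odd cell. Let the other odd cells have expected counts $1,1,n^{-3/7}$, in an unknown order.

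With constant probability, these three cells are all empty. An estimate that obeys the product constraint must then either misfit a populated cell by a constant factor, or give one empty cell a count of order at least $n^{-1/7}$. That cell may be the rare one. Either choice costs $n^{-6/7}$.

We turn this observation into a description of all hierarchical structures. Our contributions are as follows:

- We show that the worst-case loss of maximum likelihood is either infinite or of exact order $n^{\gamma-1}$, where $\gamma$ is a rational number given by linear programs.
- We show that the minimax loss among estimators that obey the structure has exact order $n^{\kappa-1}$ for a second rational number $\kappa$. We give an algorithm that attains it.
- We prove that each exponent vanishes exactly for decomposable structures, and we compute both for an infinite family and for the binary four-cycle.

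All proofs are in the supplementary material after Section 6.

## 2 PROBLEM FORMULATION AND ANALYSIS

**Notation:** We treat the modalities and the label alike, as variables $Z_1,\dots,Z_k$ with finite alphabets of size at least 2. In particular, the label distribution is also estimated. The joint alphabet $\mathcal Z$ has $K$ cells.

A *structure* $\Delta$ is a family of subsets of $\{1,\dots,k\}$ that contains the singletons and is closed under taking subsets. It is *decomposable* if it consists of the cliques of a chordal graph. Let $V\subseteq\mathbb R^{\mathcal Z}$ be spanned by the functions that depend only on the variables in one member of $\Delta$. The model is
$$\mathcal M=\{P>0:\ \log P\in V\}.$$

We write $a\equiv b$ if $a-b\in V^\perp$, that is, if the two tables have the same $\Delta$-margins. A set $F\subseteq\mathcal Z$ is *facial* if it is the zero set of a nonnegative element of $V$. Let $V_F$ be the restriction of $V$ to $F$. For a nonzero table $m\ge0$, put
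$$\mathcal U(m)=\{\operatorname{supp}w:\ w\in\mathbb R_{\ge0}^{\mathcal Z},\ w\equiv m\}.$$

We use three standard facts (Lauritzen, 1996; Geiger et al., 2006; Fienberg & Rinaldo, 2012):

- The closure $\overline{\mathcal M}$ consists of the distributions with a facial support $F$ and with logarithm in $V_F$.
- The family $\mathcal U(m)$ has a largest member $F(m)$, which is the smallest facial set containing $\operatorname{supp}m$.
- There is a unique $\hat\mu(m)\equiv m$ with support $F(m)$ and logarithm in $V_{F(m)}$. It is the maximum likelihood fit to $m$.

Let $N$ be the table of counts of $n\ge2$ independent samples from $P\in\mathcal M$. Put $\hat P=N/n$ and $\hat P^\Delta=\hat\mu(N)/n$. We write $v^+=\max(v,0)$ and $v^-=\min(v,0)$. Constants depend only on $\Delta$ and the alphabets, and $\asymp$ refers to all sufficiently large $n$.

### 2.1 WORST-CASE LOSS OF THE COMBINED ESTIMATOR

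**Definition 1.** *Following [MF], let $\chi^2(P,Q)=\sum_z(P_z-Q_z)^2/P_z$ and define*
$$\mathcal L_P(\alpha)=\mathbb E\,\chi^2\big(P,\,(1-\alpha)\hat P+\alpha\hat P^\Delta\big),\qquad \alpha^*(P)=\arg\min_{\alpha\in[0,1]}\mathcal L_P(\alpha).$$

The histogram has $\mathcal L_P(0)=(K-1)/n$ for every $P$. To describe the other endpoint, we record orders of magnitude.

**Definition 2.** *A pattern consists of a nonzero table $m\in\mathbb N^{\mathcal Z}$, vectors $u,v\in V_{F(m)}$, and a cell $x\in F(m)$ with $v_x\le0$, such that*
$$u^+=v^+\le1,\qquad \{u\ge t\}\in\mathcal U(m)\ \text{ for every }t\le0. \tag{1}$$
*Its value is $2u_x-v_x+\langle m,v^-\rangle$. Let $\gamma$ be the supremum of these values.*

Here $n^v$ represents the expected counts and $n^u$ the fitted counts. The factor $n^{\langle m,v^-\rangle}$ is the order of the probability of observing $m$ on the rare cells. Taking $u=v=0$ shows that $\gamma\ge0$.

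Call the structure *2-level* if every extreme ray of $\{h\in V:h\ge0\}$ is spanned by a 0/1 function. Equivalently, each facet functional of the marginal polytope takes only two values on the vertices.

**Theorem 3.** *If the structure is 2-level, then $\gamma$ is finite and rational, and uniformly in $\alpha\in[0,1]$,*
$$\sup_{P\in\mathcal M}\mathcal L_P(\alpha)\asymp \frac1n+\alpha^2n^{\gamma-1}. \tag{2}$$
*Otherwise $\gamma=\infty$, and the supremum is infinite for every $n\ge K$ and every $\alpha>0$.*

**Corollary 4.** *If $0<\gamma<\infty$, there are $P_n\in\mathcal M$ with $\alpha^*(P_n)=O(n^{-\gamma})$. If $\gamma=\infty$, then $\inf_{P\in\mathcal M}\alpha^*(P)=0$ for every $n\ge K$.*

The second term of (2) arises without any misspecification. Thus the optimal weight on a perfectly correct structure can vanish. A schedule $\alpha\asymp1/n$ preserves the worst-case rate $1/n$ exactly when $\gamma\le2$.

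## 3 ALGORITHM WITH THE OPTIMAL RATE INSIDE THE STRUCTURE

We next ask how much of this loss is due to maximum likelihood. An estimator is *proper* if it takes values in $\overline{\mathcal M}$. Define
$$\mathcal R_n=\inf_{\hat Q\text{ proper}}\ \sup_{P\in\mathcal M}\mathbb E\,\chi^2(P,\hat Q),$$
where randomized estimators are allowed.

### 3.1 THE MINIMAX EXPONENT

A *circuit* is a nonzero $c\in V^\perp$ of minimal support. Its two sides are $c_+=\{c>0\}$ and $c_-=\{c<0\}$. For $v\in V$, define
$$\underline v_y=\inf\{v'_y:\ v'\in V,\ (v')^+=v^+\},\qquad \phi_\rho(t)=\max\Big(t,\frac{t+\rho}2\Big).$$
The populated cells cannot rule out an expected count as small as $n^{\underline v_y}$ in cell $y$. A loss budget of $n^{\rho-1}$ therefore allows a fitted count of order at most $n^{\phi_\rho(\underline v_y)}$ there.

**Definition 5.** *An obstruction at level $\rho>0$ is a circuit $c$ and a vector $v\in V$, $v\le1$, such that $v\ge\rho$ on $c_-$, $v\le0$ somewhere on $c_+$, and*
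$$\sum_{y\in c_+}c_y\,\phi_\rho(\underline v_y)\le\sum_{y\in c_+}c_yv_y. \tag{3}$$
*Let $\kappa$ be the supremum of these levels, or $0$ if there is no obstruction.*

**Theorem 6.** *For every structure, $\kappa$ is a rational number in $[0,1)$ and*
$$\mathcal R_n\asymp n^{\kappa-1}.$$
*Algorithm 1 attains this order.*

### 3.2 THE ALGORITHM

The algorithm preserves the cells whose counts exceed roughly $n^\kappa$, and keeps all other cells under their budgets. The constant $H\ge1$ is specified in Supplement C.2.

**Algorithm 1** Proper estimation with cell budgets

1. Choose $\tilde\mu\in n\mathcal M$ that minimizes $\|\sqrt{\tilde\mu}-\sqrt N\|_2$ to within 1.
2. Put $b=(\sqrt H+\|\sqrt{\tilde\mu}-\sqrt N\|_2)^2$, $v=\log(\tilde\mu/b)/\log n$, and $B=\{v>\kappa\}$.
3. If $B$ is empty, return the point mass at the first sample.
4. Otherwise let $F=F(\mathbf 1_B)$. Find $u\in V_F$ with $u=v$ on $B$ and $2u\le\kappa+\underline v$ on $F\setminus B$.
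5. Return the distribution on $F$ proportional to $n^u$.

## 4 EXACT RATES FOR CONCRETE STRUCTURES

We use the two exponents to answer three questions:

**RQ1:** *What are the rates for the simplest structures with a cycle?*

**RQ2:** *Which structures are safe to impose?*

**RQ3:** *For which Ising models is the worst-case loss of maximum likelihood finite?*

### 4.1 COMPUTING THE EXPONENTS

Put $g(d)=\max_{a\in\{2,\dots,d\}}(d-a)(a-2)/a$.

**Theorem 7.** *(i) Let $k\ge3$, let $\Delta$ consist of all proper subsets, and let the alphabet sizes be $2,\dots,2,r,s$ with $2\le r\le s$. For $d=2^{k-2}r$,*
$$\gamma=g(d),\qquad \kappa=\frac{d-3}{d+3}.$$
*(ii) For the binary four-cycle, $\gamma=1/2$ and $\kappa=1/7$.*

For $k=3$, part (i) describes two dependent modalities whose effects on a binary label are additive on the logit scale. Table 1 lists some cases.

Table 1: Order of the worst-case loss when the structure is correct.

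| Structure | Maximum likelihood | Best proper estimator | Histogram |
|---|---|---|---|
| $X_1-Y-X_2$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| Pairwise, $2\times2\times2$ | $n^{-2/3}$ | $n^{-6/7}$ | $n^{-1}$ |
| Binary four-cycle | $n^{-1/2}$ | $n^{-6/7}$ | $n^{-1}$ |
| Pairwise, $2\times3\times3$ | $1$ | $n^{-2/3}$ | $n^{-1}$ |
| Pairwise, $2\times4\times4$ | $n$ | $n^{-6/11}$ | $n^{-1}$ |

The proofs show that the slow rates in this table occur with probability bounded away from zero.

### 4.2 A CHARACTERIZATION OF DECOMPOSABILITY

**Theorem 8.** *If $\Delta$ is decomposable, then $\mathcal L_P(\alpha)\le(K-1)/n$ for all $P\in\mathcal M$, $n$ and $\alpha$.*

*If $\Delta$ is not decomposable and every alphabet has at least $r\ge2$ letters, then*
$$\mathcal R_n\gtrsim n^{-6/(2r+3)},\qquad \gamma\ge g(2r)\ge\tfrac13 .$$
*If moreover $r\ge4$, then $\gamma=\infty$.*

The first statement follows from classical results. Together with the second, it shows that some proper estimator has worst-case loss $O(1/n)$ if and only if the structure is decomposable. No proper minimax rate lies strictly between $n^{-1}$ and $n^{-6/7}$.

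### 4.3 ISING MODELS

Sullivant (2006, Theorems 2.4 and 5.10) proved that the binary pairwise model on a graph is 2-level exactly when the graph has no $K_4$ minor and no induced cycle longer than four. By Theorem 3, these are exactly the graphs with finite worst-case loss for maximum likelihood. For cycles of length three, four, and at least five, the orders are $n^{-2/3}$, $n^{-1/2}$, and $\infty$.

## 5 RELATED WORK

**Estimation under a Correct Structure.** Altham (1984) showed that fitting a correct smaller model improves asymptotic precision at a fixed distribution. Fienberg & Holland (1973) studied shrinkage of cell frequencies, and Olkin & Sobel (1979) studied our loss for the unrestricted multinomial. Hara & Takemura (2005) improved on maximum likelihood in decomposable Poisson models. Axelrod et al. (2022) connected this loss to sample amplification. Mano (2025, Theorem 2.9) characterizes decomposability by the equality of the maximum likelihood and minimum variance unbiased estimators. Our lower bound concerns every proper estimator and changes the power of $n$. We know of no earlier determination of either worst-case rate.

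**Boundary Geometry of Log-Linear Models.** Facial sets are the standard tool for studying the existence of maximum likelihood estimates (Fienberg & Rinaldo, 2012). Sullivant (2006) showed that 2-level, or compressed, marginal polytopes govern the sharpness of linear programming bounds on cell entries. Our infinite-loss example uses the same kind of facet as his argument. Boniface et al. (2024) study the orders of magnitude of likelihood critical points by tropical methods. Patterns take that viewpoint, and also account for empty cells and sampling probabilities. Condition (1) is analogous to Kohlberg's (1971) criterion for the nucleolus. The graph descriptions of circuits in Supplement D are known; see Bernstein & O'Neill (2017).

## 6 DISCUSSION

The structure used in [MF] is safe because it is decomposable. For a general structure, one can replace $\hat P^\Delta$ by the conditional expectation of $\hat P$ given the margins. By the Rao–Blackwell theorem, its loss on $\mathcal M$ never exceeds $(K-1)/n$. Theorem 8 shows that, without decomposability, any estimator with such a guarantee must sometimes leave the model.

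**Limitations and Future Work.** The alphabets are fixed, and we do not track how the constants depend on them. The worst-case distributions vary with $n$ and have rare cells. The conclusions also depend on the loss, since $\mathrm{KL}(\hat P^\Delta\|P)\le\mathrm{KL}(\hat P\|P)$ for every sample. Finally, we give no efficient method for computing $\gamma$ or $\kappa$ for large structures.

## SUPPLEMENTARY MATERIAL

### A TOOLS

**Hoffman's bound** (Hoffman, 1952). Suppose that a feasible system of linear equations and weak inequalities is violated by at most $\delta$ at some point. Then a solution lies within $C\delta$ of that point in the maximum norm. The constant does not depend on the right-hand side.

**Conformal decomposition** (Rockafellar, 1969). Every vector $f$ in a subspace of $\mathbb R^K$ is a sum of at most $K$ minimal-support vectors of that subspace, each agreeing in sign with $f$ on its own support.

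There are finitely many minimal-support vectors up to scale. Choosing the summand that is largest at $y$ therefore gives a constant $C_0$ with the following property. For $f\in V_F$ and $f_y\ne0$, there is $h\in V_F$ with $h_y\neq0$ and
$$h_zf_z>0,\qquad |f_z|\ge|f_y|/C_0,\qquad |h_z|\le C_0|h_y|\qquad(z\in\operatorname{supp}h). \tag{4}$$

Throughout, put
$$\mu=nP,\qquad R=2+\|\sqrt N-\sqrt\mu\|_2,\qquad W=\prod_y\min(\mu_y,1)^{-N_y}\ge1 .$$
Since $R\ge2$, we absorb constant factors into $R^C$.

**Lemma 9.** *For each $r>0$, $\mathbb E[WR^r]$ is bounded uniformly in $n$ and $P$.*

*Proof.* Let $\mu'=\max(\mu,1)$, $s=\sum_y\mu'_y\in[n,n+K]$, and $P'=\mu'/s$. Then
$$W\,P^{\otimes n}=(s/n)^nP'^{\otimes n}\le e^KP'^{\otimes n},\qquad |nP'_y-\mu_y|\le K+1.$$
It therefore suffices to bound the moments of $|\sqrt X-\sqrt\lambda|$ for a binomial variable $X$ of mean $\lambda$. For $\lambda\ge1$, bound this by $|X-\lambda|/\sqrt\lambda$ and apply Bernstein's inequality. For $\lambda<1$, use $\mathbb Ee^X\le e^{e-1}$. ∎

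### B PROOFS OF THEOREM 3 AND COROLLARY 4

#### B.1 Reduction to linear programs

There are finitely many possible families $\mathcal U(m)$. By Dickson's lemma, the integer tables with a given family have finitely many coordinatewise minimal members. Hence every nonzero integer table $N$ dominates a table $m$ of bounded total with $\mathcal U(m)=\mathcal U(N)$. This replacement cannot lower the value of a pattern, so finitely many $m$ suffice.

Fix such an $m$, a chain $U_0\subset\dots\subset U_\ell=F$ in $\mathcal U(m)$ with $F=F(m)$, and a set $S\subseteq U_0$. Consider the following system in $u,v\in V_F$:
$$\begin{gathered}0\le u=v\le T\text{ on }S,\qquad u,v\le0\text{ on }F\setminus S,\qquad u=0\text{ on }U_0\setminus S,\\ u_y\ge u_z\quad\text{for }y\in U_j,\ z\in F\setminus U_{j-1},\ j\ge1.\end{gathered}\tag{5}$$
For $T=1$ and $x\in F\setminus S$, its solutions are patterns, and their value is linear in $(u,v)$. Every pattern with table $m$ solves one such system. Thus a finite $\gamma$ is rational and attained.

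#### B.2 Upper bound for $\alpha=1$

Assume $\gamma<\infty$. By Lemma 9, it suffices to prove for every sample that
$$\sum_y(\hat\mu_y-\mu_y)^2/\mu_y\le WR^Cn^\gamma. \tag{6}$$
Let $F=F(N)$. On $F$, put $\hat u=\log\hat\mu$, $\hat v=\log\mu$, $f=\hat u-\hat v$, and $M=\max(\hat\mu,\mu)$.

*Step 1: large cells are fitted within a constant factor.* Suppose $|f_y|>C_0\log4$, and take $h$ from (4). Then $\hat\mu_z>4\mu_z$ where $h_z>0$, and $\hat\mu_z<\mu_z/4$ where $h_z<0$. We also have $\mu_z/2-R^2\le N_z\le2\mu_z+2R^2$. Consequently,
$$0=\langle h,\hat\mu-N\rangle\ge\sum_z|h_z|\,(M_z/4-2R^2),$$
so $M_y\le8KC_0R^2$.

Define $S=\{y\in F:M_y>C_1R^2\}$ with $C_1=\max(8KC_0,4^{C_0})$. On $S$ we have $|f|\le C_0\log 4$ and $0\le\hat u,\hat v\le\log n$. On $F\setminus S$ we have $\hat u,\hat v\le C\log R$.

*Step 2: gaps in the fit give members of $\mathcal U(N)$.* For a small constant $\eta<1/K$, call a nonempty $U\subseteq F$ *separated* if
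$$\hat\mu_z\le\eta\min\big(1,\min_U\hat\mu\big)\qquad\text{for all }z\in F\setminus U.$$
We claim that such a set belongs to $\mathcal U(N)$.

The subspace $L=V^\perp+\mathbb R^U$ is rational, so integer vectors outside $L$ have distance from it bounded below. Since $N-\hat\mu\mathbf 1_{F\setminus U}\in L$, the distance from $N$ to $L$ is at most $K\eta$. For small $\eta$ this forces $N\in L$, and hence $\hat\mu\mathbf 1_{F\setminus U}\in L$.

It follows that $\hat\mu\mathbf 1_{F\setminus U}\equiv e$ for some $e$ supported in $U$ with $\|e\|_\infty\le C\eta\min_U\hat\mu$. For small $\eta$, the table $\hat\mu\mathbf 1_U+e\equiv N$ is nonnegative and has support $U$. This proves the claim.

The separated sets form a chain $U_0\subset\dots\subset U_\ell=F$, with $S\subseteq U_0$. Sorting the cells by $\hat\mu$ shows that $\hat\mu\ge\eta^K$ on $U_0$. It also shows that $\hat\mu$ varies by a factor of at most $\eta^{-K}$ on each $U_j\setminus U_{j-1}$.

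*Step 3: rounding to a pattern.* Choose $m\le N$ as in B.1. By Steps 1 and 2, $(\hat u,\hat v)$ violates (5), with $T=\log n$, by at most $C\log R$. The system is feasible, since zero solves it. Hoffman's bound gives a solution within $C\log R$, and dividing that solution by $\log n$ gives a pattern. Thus for $x\in F\setminus S$,
$$2\hat u_x-\hat v_x+\langle m,\hat v^-\rangle\le\gamma\log n+C\log R.$$
As $-\langle m,\hat v^-\rangle\le\log W$, we obtain $\hat\mu_x^2/\mu_x\le WR^Cn^\gamma$. Also $\mu_x\le C_1R^2$. This handles the cells of $F\setminus S$ in (6).

On all other cells $\hat\mu\le C\mu$, so their contribution is at most $C\|\sqrt{\hat\mu}-\sqrt\mu\|_2^2$. Using $\hat\mu\equiv N$ and the standard inequalities between divergences,
$$\|\sqrt{\hat\mu}-\sqrt\mu\|_2^2\le\langle\hat\mu,f\rangle=\langle N,f\rangle\le\sum_yN_y\log\frac{N_y}{\mu_y}\le\sum_y\frac{(N_y-\mu_y)^2}{\mu_y}.$$
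Each term of the last sum is at most $R^2(1+\sqrt{N_y/\mu_y})^2$, and $N_y/\mu_y\le4R^2W$. This proves (6).

#### B.3 Lower bound

For a nonconstant $h\in V$, the combined estimator and $\hat P$ give $h$ the same mean. Cauchy–Schwarz yields
$$\mathcal L_P(\alpha)\ge\mathbb E\langle\hat P-P,h\rangle^2/\operatorname{Var}_P(h)=1/n. \tag{7}$$

Now let $0<\gamma<\infty$ and take an optimal pattern, with $F=F(m)$. Then $\max v=1$, since otherwise scaling $(u,v)$ would increase the value. Extend $v$ to an element of $V$ that is negative outside $F$. This is possible because $F$ is facial. Take $P\propto n^v$, so that $\mu\asymp n^v$, and let $S=\{v>0\}$.

By the multinomial formula, the event that $N=m$ outside $S$ has probability $\asymp n^{\langle m,v^-\rangle}$. Conditionally on it, $\mu/2\le N\le2\mu$ on $S$ with probability tending to one. We work on the intersection of these events.

Let $t_j$ run over $0$ and the negative values of $u$. Choose nonnegative tables $w^j\equiv m$ with supports $\{u\ge t_j\}$, and put
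$$w=N-m+\frac{\sum_jn^{t_j}w^j}{\sum_jn^{t_j}}.$$
Then $w\equiv N$, $w=0$ outside $F$, and $D^{-1}n^u\le w\le Dn^u$ on $F$ for a constant $D$ and large $n$. In particular, $F(N)=F$.

Put $f=\log\hat\mu-u\log n\in V_F$. If $|f_y|>C_0\log D$ for some $y$, then $h$ from (4) satisfies $h_z(\hat\mu_z-w_z)>0$ throughout its support. This contradicts $\hat\mu\equiv w$. Hence $\hat\mu\asymp n^u$ on $F$.

A positive value forces $u_x\ge2u_x>v_x$, so $\hat\mu_x/\mu_x\to\infty$. Cell $x$ alone now gives
$$\mathcal L_P(1)\gtrsim n^{-1+2u_x-v_x+\langle m,v^-\rangle}=n^{\gamma-1}.$$

Finally, Minkowski's inequality gives $|\sqrt{\mathcal L_P(\alpha)}-\alpha\sqrt{\mathcal L_P(1)}|\le\sqrt{K/n}$. With (6) and (7), this proves (2) whenever $\gamma<\infty$.

#### B.4 Finiteness

Suppose that the structure is 2-level, and take a pattern with $m$ of bounded total. Let $h$ be an extreme 0/1 function. If $h_x=1$, then $\langle h,m\rangle\ge1$, because $x\in F(m)$. Thus $\langle h,m-e_x\rangle\ge0$ for every nonnegative $h\in V$.

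By Farkas' lemma, $m-e_x\equiv w$ for some $w\ge0$, necessarily supported in $F(m)$. The value is at most $\langle m-e_x,v\rangle=\langle w,v\rangle\le\sum_ym_y$. Hence $\gamma<\infty$.

If the structure is not 2-level, some extreme $h$ has values $0<h_y<h_x$. Its zero set $G$ is nonempty. By extremality, every nonnegative element of $V$ that vanishes on $G$ is a multiple of $h$.

For $n\ge K$, take a table $N$ of total $n$ that is positive on $G$, equals 1 at $y$, and vanishes elsewhere. Then $F(N)=\mathcal Z$, so $\hat\mu_x>0$. Under $P_t\propto e^{-th}$, this table has probability of order $e^{-th_y}$ as $t\to\infty$, while $P_t(x)$ has order $e^{-th_x}$. So $\mathcal L_{P_t}(\alpha)\to\infty$ for every $\alpha>0$. By B.2, $\gamma=\infty$. ∎

#### B.5 The optimal coefficient

Write $\mathcal L_P(\alpha)=\mathcal L_P(0)-2\alpha A_1+\alpha^2A_2$. Let $N'$ count $n-1$ samples. The identity $\mathbb E[N_x\psi(N)]=\mu_x\mathbb E\psi(N'+e_x)$ gives
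$$nA_1=K-1+n-\sum_x\mathbb E\,\hat\mu_x(N'+e_x).$$
Put $a=\hat\mu(N'+e_x)$ and $b=\hat\mu(N')$. If $b_x>0$, these tables have the same support, and
$$\log(a_x/b_x)=\langle a-b,\log(a/b)\rangle\ge0.$$
So $a_x\ge b_x$ in all cases, and $A_1\le K/n$.

Therefore $\alpha^*\le K/(nA_2)$. Since $\sqrt{A_2}\ge\sqrt{\mathcal L_P(1)}-\sqrt{K/n}$, Theorem 3 gives both claims of Corollary 4. ∎

### C PROOF OF THEOREM 6

In an obstruction, $\underline v_y$ is finite for each $y\in c_+$. Indeed, every competing $v'$ satisfies $\langle c,v'\rangle=0$, $v'\le1$, and $v'=v$ on $c_-$. The infimum is therefore attained by some $v^y\in V$.

Fix $c$ and a set $S\not\supseteq c_+$. Require $v$ and all the $v^y$ to agree on $S$ with values in $[0,1]$, and to be nonpositive elsewhere. With $v^y_y$ in place of $\underline v_y$, maximizing $\rho$ in Definition 5 is a rational linear program. There are finitely many such programs, so a positive $\kappa$ is rational and attained.

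Levels above 1 are impossible. At level 1, the nonnegative function $1-v\in V$ would vanish on $c_-$, and hence on $c_+$. Definition 5 excludes this, so $\kappa<1$.

#### C.1 Lower bound

If $\kappa=0$, apply Le Cam's two-point bound to $P_\pm\propto e^{\pm h/\sqrt n}$ for a nonconstant $h\in V$. Since $\chi^2(P,Q)\ge\|P-Q\|_1^2$, this gives $\mathcal R_n\gtrsim1/n$.

Otherwise take an obstruction at level $\kappa$. By scaling, $\max v=1$. For $y\in c_+$, let $P^y\propto n^{v^y}$ and $\mu^y=nP^y$. Then $n^{v^y}/K\le\mu^y\le n^{v^y}$.

We claim that, for small $\varepsilon$ and large $n$, no $Q\in\overline{\mathcal M}$ satisfies $\chi^2(P^y,Q)\le\varepsilon^2n^{\kappa-1}$ for all $y\in c_+$. If one did, $\nu=nQ$ would satisfy $|\nu_z-\mu^y_z|\le\varepsilon\sqrt{n^\kappa\mu^y_z}$ for all $y,z$. This gives
$$\nu_z\ge n^{v_z}/(2K)\quad(z\in c_-),\qquad \nu_y\le2n^{\phi_\kappa(\underline v_y)}\quad(y\in c_+).$$
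For a cell $y_0\in c_+$ with $v_{y_0}\le0$, the factor 2 improves to $n^{-\kappa/2}+\varepsilon\le2\varepsilon$. On the other hand, properness implies
$$\prod_{y\in c_+}\nu_y^{c_y}=\prod_{z\in c_-}\nu_z^{-c_z}.$$
By (3) and $\langle c,v\rangle=0$, we obtain $1\le C\varepsilon^{c_{y_0}}$. This fails for small $\varepsilon$, proving the claim.

Under each $P^y$, all samples lie in $\{v>0\}$ with probability at least $(1-K/n)^n$. Their conditional law on this event does not depend on $y$. Summing the risks over $y\in c_+$ and applying the claim gives $\mathcal R_n\gtrsim n^{\kappa-1}$.

#### C.2 Upper bound

*Step 4 of the algorithm is feasible.* Some nonnegative $w\equiv\mathbf 1_B$ has support $F$. The relation $\langle w-\mathbf 1_B,v'\rangle=0$ shows that $\underline v$ is finite on $F$.

Put $\beta=\phi_\kappa(\underline v)-v$, which vanishes on $B$. We need an element $u-v$ of $V_F$ that vanishes on $B$ and is at most $\beta$ elsewhere. If none exists, Farkas' lemma gives $c\in V^\perp$, supported in $F$, with $c_-\subseteq B$ and $\langle c,\beta\rangle<0$. By conformal decomposition, we may take $c$ to be a circuit.

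Since $\beta_y\ge0$ whenever $v_y>0$, some cell of $c_+$ has $v_y\le0$. Moreover, $v>\kappa$ on $c_-$, and (3) is strict at $\rho=\kappa$. Thus $(c,v)$ is an obstruction at a level slightly above $\kappa$, a contradiction.

*The budgets are valid.* Let $H\ge1$ be a Hoffman constant for all systems in $v'\in V$ that prescribe $v'$ on a subset and require $v'\le0$ elsewhere. The first step of the algorithm ensures that
$$\|\sqrt{\tilde\mu}-\sqrt\mu\|_2\le2R,\qquad 1\le b\le R^C.$$
Let $S=\{v>0\}$. The choice of $b$ gives $N_y\ge H$ on $S$, and hence $1/\mu_y\le W^{1/H}$ there. It follows that
$$R^{-C}\le\tilde\mu_y/\mu_y\le R^CW^{1/H}\quad(y\in S),\qquad \mu_y\le R^C\quad(y\notin S). \tag{8}$$
So $\log\mu$ violates the feasible system "$v'=v\log n$ on $S$, and $v'\le0$ elsewhere" by at most $C\log R+H^{-1}\log W$. Hoffman's bound yields
$$n^{\underline v_y}\le WR^C\mu_y\qquad\text{for all }y. \tag{9}$$

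*The loss.* Suppose $B\ne\emptyset$. Put $\nu=bn^u$ on $F$ and $\nu=0$ elsewhere.

On $B$ we have $\nu=\tilde\mu$, and (8) gives $(\nu_y-\mu_y)^2/\mu_y\le WR^C$. Outside $B$ we have $\mu_y\le R^Cn^\kappa$, and (9) gives $\nu_y^2/\mu_y\le WR^Cn^\kappa$.

The largest cell of $\tilde\mu$ lies in $B$, so $s=\sum_y\nu_y/n\ge1/K$. The output $Q=\nu/(ns)$ is proper, and
$$\sum_y\frac{(\nu_y-\mu_y)^2}{\mu_y}=n(s-1)^2+ns^2\chi^2(P,Q).$$
Hence $n\chi^2(P,Q)\le WR^Cn^\kappa$.

If $B=\emptyset$, then $n/K\le bn^\kappa$, so $n\le R^C$ because $\kappa<1$. The point mass is proper, since singletons are facial. It satisfies $n\chi^2(P,Q)\le n^2W\le WR^C$. Lemma 9 completes the proof. ∎

### D PROOF OF THEOREM 7

Definitions 2 and 5 also apply to $V_F$ when $F$ is facial. A pattern for $V_F$ is a pattern for $V$. An obstruction lifts by extending $v$ and the $v^y$ to be negative outside $F$. Thus **restriction to a facial set cannot increase either exponent.**

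#### D.1 Circuits with entries $0,\pm1$

Suppose that every circuit can be scaled to have entries $0,\pm1$. For a vector $c\in V^\perp$ with such entries, call $d=|c_+|$ its *degree*. Given $v$, put
$$A=\{y\in c_+:v_y\le0\},\qquad a=|A|,\qquad \theta=\langle c,v^+\rangle.$$

*Patterns.* Take a pattern of value $\omega>0$. Call $c$ *usable* if
$$x\in c_+\subseteq\{u\ge u_x\},\qquad c_-\subseteq\operatorname{supp}m\cup\{v>0\}.$$
A usable circuit exists. Indeed, $\omega>0$ forces $m_x=0$, and we can conformally decompose $w-m$ for a nonnegative $w\equiv m$ with support $\{u\ge u_x\}$.

For any usable $c$, the identity $\langle c,v\rangle=0$ gives $\theta\ge-v_x+\langle m,v^-\rangle$. The identity $\langle c,u\rangle=0$ gives $\theta\le-au_x$. Therefore
$$\omega\le\theta+2u_x\le\theta(1-2/a),\qquad 0<\theta\le d-a. \tag{10}$$
In particular, $\omega\le g(d)$.

*Obstructions.* At level $\rho$ we have $0\le\theta\le d-a-d\rho$. Every $v'\in V$ with $(v')^+=v^+$ satisfies $\sum_Av'_y=-\theta$, so $\underline v\ge-\theta$ on $A$. As $\phi_\rho(\underline v)\ge v$ on $c_+\setminus A$, inequality (3) gives
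$$a\rho\le-2\theta-\sum_A\underline v_y\le(a-2)\theta. \tag{11}$$
Hence $a\ge3$, and
$$\rho\le\frac{(d-a)(a-2)}{a+d(a-2)}\le\frac{d-3}{d+3}. \tag{12}$$
The last inequality is equivalent to $(a-3)\big(d(a-4)+3a\big)\ge0$.

*Sharpness.* Suppose that the support of a circuit $c$ of degree $d\ge4$ is facial. On that set, the only constraint on $v$ is $\langle c,v\rangle=0$. Split $c_+=A\sqcup L$, with $|A|=a<d$ and $x\in A$. Then
$$m=\mathbf 1_{c_-\cup L},\qquad u=\mathbf 1_L-\tfrac{d-a}a\mathbf 1_A,\qquad v=\mathbf 1_L-(d-a)e_x$$
is a pattern, as witnessed by $m$ and $m+c/2$. Its value is $(d-a)(a-2)/a$.

For $a=3$ and $\rho=(d-3)/(d+3)$, take instead $v=\mathbf 1_L+\rho\mathbf 1_{c_-}-\rho\mathbf 1_A$. Then $\langle c,v\rangle=0$ and $\underline v=-3\rho$ on $A$, so (3) holds with equality.

#### D.2 Part (i)

Here $V^\perp$ consists of the tables $(-1)^{z_1+\dots+z_{k-2}}M_{z_{k-1}z_k}$, where $M$ has zero row and column sums. Its circuits correspond to cycles of $K_{r,s}$ with alternating signs. Their largest degree is $d=2^{k-2}r$.

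Each circuit support is facial, because its indicator depends only on $(z_{k-1},z_k)$. Both upper bounds in D.1 increase with the degree, so D.1 proves (i).

#### D.3 Part (ii)

In the Fourier basis, $V^\perp$ is spanned by the characters containing $\{1,3\}$ or $\{2,4\}$. Thus
$$V^\perp=\big\{(-1)^{z_1+z_2+z_3+z_4}\big(\varphi(z_1,z_3)-\psi(z_2,z_4)\big)\big\}.$$
Its circuits are, up to signs, the minimal cuts of $K_{4,4}$. They have entries $0,\pm1$ and degree at most 5. Those of degree 5 consist of one cell and the complementary $3\times3$ block.

Write cells as subsets of $\{1,2,3,4\}$. Up to flipping variables and exchanging sides, the only circuit of degree 5 is
$$[\emptyset]+[12]+[23]+[34]+[41]\equiv[1]+[2]+[3]+[4]+[1234]. \tag{13}$$
We also use the rotations of
$$[12]+[23]\equiv[2]+[123],\qquad [1]+[3]\equiv[\emptyset]+[13]. \tag{14}$$
Each has the form $p+p'\equiv q+o$. Here $p,p'$ lie on one side of (13), $q$ lies on the other, and $o$ lies on neither. Call $p$ and $p'$ *partners*. Each side of (13) has exactly one cell without a partner.

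*Lower bounds.* The facial set $\{z_3=z_4\}$ carries the binary triangle, so $\kappa\ge1/7$.

For $\gamma$, let $e(z)$ count the cycle edges inside $z$, and let $e'(z)$ count those other than $12$. Take
$$u=1-|z|+\tfrac34e(z),\qquad v=1-|z|+e'(z),\qquad x=12,$$
and let $m$ be the indicator of $\{\emptyset,1,2,3,4,1234\}$. Then $u^+=v^+$ and $\{u\ge0\}=\operatorname{supp}m$. The lower levels of $u$ add the edges, then the triples, then the diagonals. Small moves along (13) and (14) realize these supports. The value is $1/2$.

*Upper bound for $\gamma$.* Suppose $\omega>1/2$. By (10), every usable vector has $d=5$, $a=3$ and $\theta>3/2$. Take a usable circuit, and call the two cells of $c_+\setminus A$ *large*.

Some large cell $p$ has a partner $p'$, with relation $p+p'\equiv q+o$. Since $F(m)$ is facial, it contains $o$. Also $u_p-u_q\ge\theta-1>0$.

- If $p'\ne x$, then $u_o\ge u_{p'}\ge u_x$. Replacing $p+p'-q$ by $o$ in $c$ gives a usable vector of degree 4.
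- If $p'=x$, then $u_o\ge\theta-1+u_x>0$, because $\theta+2u_x>1/2$ and $\theta>3/2$. So $p+x-q-o$ is usable and has degree 2.

Both cases are contradictions.

*Upper bound for $\kappa$.* Suppose $\rho>1/7$. By (11) and (12), $d=5$, $a=3$ and $\theta\ge3\rho$. Put $\sigma=\theta+4\rho-1>0$. For the two large cells $p,\bar p$ and every $q\in c_-$,
$$v_p+v_{\bar p}-v_q\ge1+\sigma.$$
The large cells cannot be partners, since that would give $v_o>1$. So one of them, say $p$, has a partner $p'\in A$, with relation $p+p'\equiv q+o$ and $v_p-v_q\ge\sigma$. Consider any $v'\in V$ with $(v')^+=v^+$.

- If $v_o>0$, then $v'_{p'}=v_{p'}$. Hence $\sum_A\underline v_y\ge-2\theta-v_{p'}\ge-2\theta$, and (11) gives $\rho\le0$.
- If $v_o\le0$, then $v'_{p'}\le-\sigma$. Hence $\sum_A\underline v_y\ge-3\theta+2\sigma$, and (11) gives $3\rho\le\theta-2\sigma<1-4\rho$.

Both cases contradict $\rho>1/7$. ∎

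### E PROOF OF THEOREM 8

For a decomposable structure, $\hat P^\Delta$ is the conditional expectation of $\hat P$ given the margins (Lauritzen, 1996, Chapter 4; Mano, 2025, Theorem 2.9). Jensen's inequality gives $\mathcal L_P(1)\le\mathcal L_P(0)$. Convexity handles all $\alpha$.

Suppose that $\Delta$ is not decomposable. Then its graph has either a minimal clique not belonging to $\Delta$, or a chordless cycle of length at least four. Name the variables involved $Z_1,\dots,Z_j$, in cyclic order in the second case. Restrict them to $r$ letters each, and fix all other variables. For a cycle, also impose $Z_3=\dots=Z_j$.

Each constraint involves one member of $\Delta$, so the number of violated constraints is a nonnegative element of $V$. The resulting set is therefore facial. It carries the structure of all proper subsets of at least three variables, each with $r$ letters.

Restricting all but two of these variables to two letters gives Theorem 7(i) with $d\ge2r$. Monotonicity under facial restriction yields $\gamma\ge g(2r)$ and $\kappa\ge(2r-3)/(2r+3)$. Theorem 6 gives the bound on $\mathcal R_n$.

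Finally, the structure of all proper subsets is 2-level only if at most two alphabets exceed size 2, or if the sizes are $(3,3,s)$ (Sullivant, 2006, Theorem 2.4 and Proposition 5.8). For $r\ge4$ neither condition holds. Theorem 3 and monotonicity then give $\gamma=\infty$. ∎
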